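\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The Value of a Hidden Gaussian Drift]{A Sharp Bound on the Value of a Hidden Gaussian Drift in Portfolio-Consumption Choices with Habit Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

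\begin{abstract}
The law of stock prices does not identify the dynamics of a hidden Gaussian drift. We ask how much an investor with habit formation can be losing by not observing the drift, given only this law. For a minimal linear factor model with a stable Kalman-Bucy filter, we show that one explicit complete market maximizes the full information value, for all expected utility preferences at once, among the linear Gaussian models with the same price law and number of factors. Suppose also that the factors are mean reverting, and that utility is time additive in consumption above the habit, with relative risk aversion in a compact interval above the well-posedness threshold. Then the largest value of the drift is equivalent to an annual fee $\kappa$ on wealth in excess of the subsistence cost, up to a factor in initial excess wealth which is uniform in the horizon, the habit and the utility. The fee $\kappa$ is the total forgetting rate of the filter and does not depend on preferences.
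\end{abstract}


\maketitle

\section{Introduction}
Portfolio choice with a mean reverting drift is often easier when the drift is hidden. The market is complete in the filtration of stock prices, and Yu \cite{Yu} used this filtration to solve explicitly the consumption problem with addictive habit formation and power utility. An investor who observes the drift generally faces an incomplete market, and no such formula is available for him. There is a second obstacle to comparing the two investors. The solution in \cite{Yu} involves the volatility $\sigma_\mu$ of the drift, its correlation $\rho$ with the stock and its prior variance $\theta_0$, but only through two combinations of these three numbers. A whole curve of models produces the same prices and the same optimal policies, while the value of observing the drift changes along the curve. It is then natural to ask: \emph{given only the law of prices, what is the most that the hidden drift can be worth?}

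For a fixed model, the value of the drift has been computed for power utility of terminal wealth in \cite{Brendle}, \cite{CHN} and \cite{GKW}, for logarithmic utility in models of fads in \cite{Guasoni}, and for exponential utility with a constant drift in \cite{PZ}. In \cite{YangYu}, an investor with habit formation pays to observe the drift before entering the market. These works take the dynamics of the drift as given and use the form of the utility function.

The present paper makes two contributions, for any number of stocks and hidden factors. First, when the filter is stable, we prove that observing the factors at all times is never better than being told one explicit Gaussian vector at time zero. This bound is attained by a model with the same prices, and for minimal models it is determined by the price law. The comparison holds for every expected utility criterion. Second, we evaluate the bound. Assume that the factors are mean reverting and that the relative risk aversion stays in a compact interval above the well-posedness threshold. Then the bound is equivalent to an additional return $\kappa$ on wealth in excess of the subsistence cost, up to a factor in initial excess wealth which is uniform in the horizon, the habit and the utility. In the model of \cite{Yu},
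\begin{equation}\label{kappa1}
\kappa=\sqrt{\lambda^2+2\lambda\rho\,\sigma_\mu/\sigma_S+\sigma_\mu^2/\sigma_S^2}.
\end{equation}
In an incomplete model, the long-run fee that a terminal wealth investor will pay for the drift tends to zero as his risk aversion grows (Appendix \ref{ApA}). The largest fee compatible with the prices is nevertheless $\kappa$ at every level of risk aversion.

We build on two other lines of work. The family of linear systems sharing a Kalman-Bucy filter, its largest element and its relation to smoothing belong to stochastic realization theory, see \cite{BLP}. The identification problem for expected returns is discussed in \cite{PS}, and \cite{RW} and \cite{MRW} bound the predictive $R^2$ by the nonfundamental representation of the observed series. These mean square comparisons correspond to logarithmic utility in our first theorem. Next, the logarithmic value of an initial signal is a relative entropy by \cite{PK} and \cite{AIS}. Its monetary value is characterized for general utilities, and computed for the standard ones, in \cite{ABS} and, with consumption, in \cite{CCF}. For our signal, we show that the entropy formula remains correct within a uniform factor over a whole class of utilities. The main step is an estimate of the density of the signal under the measure which describes the investor's optimal spending.

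The paper is organized as follows. Section \ref{sec2} describes the market and the habit. Section \ref{sec3} constructs the extremal model and states the two theorems, which are proved in Sections \ref{sec4} and \ref{sec5}. Appendix \ref{ApA} gives explicit formulas for one stock.

\section{Market Model and Habit Formation}\label{sec2}
The market has a bond with price $1$ and $d$ stocks with prices $dS_t=\mathrm{diag}(S_t)\sigma_S\,dR_t$, where the constant matrix $\sigma_S$ is invertible. The normalized returns $R$, with $R_0=0$, and the $n$ hidden factors $Y$ solve
\begin{equation}\label{model}
dR_t=(b+CY_t)dt+dW_t,\qquad dY_t=AY_tdt+\Sigma\,dW_t+D^{1/2}dB_t,\qquad t\geq0.
\end{equation}
Here $W$ and $B$ are standard Brownian motions in $\R^d$ and $\R^n$, $Y_0\sim\mathrm N(\eta,\Omega_0)$, and $W$, $B$, $Y_0$ are independent. The coefficients are constant, and $D$ and $\Omega_0$ are positive semidefinite. We call $\M=(A,b,C,\Sigma,D,\eta,\Omega_0)$ an \emph{$n$-factor model}. The model of \cite{Yu} is the case $n=d=1$. We write $\mathbb F^S$ for the filtration of $R$ and $\mathbb F$ for that of $(R,Y)$. All filtrations are augmented in the usual way.

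Fix a horizon $T>0$. A consumption rate $c$ creates the habit
\[
dZ_t=(\delta(t)c_t-\alpha(t)Z_t)dt,\qquad Z_0=z_0\geq0,
\]
where $\alpha$ and $\delta$ are nonnegative continuous functions. Maintaining the habit from time $t$ onward costs $m(t)Z_t$, where
\[
m(t)=\int_t^T\exp\Big(\int_t^s(\delta(u)-\alpha(u))du\Big)ds.
\]
If $X_t$ denotes the wealth, we call $X_t-m(t)Z_t$ the \emph{surplus wealth}, and we denote its initial value by $y>0$. To express the value of information as a rate, we let surplus wealth earn an additional return $\phi\in\R$:
\begin{equation}\label{wealth}
dX_t=\pi_t^\top dR_t-c_tdt+\phi\,(X_t-m(t)Z_t)dt.
\end{equation}
A negative $\phi$ is a fee, and $\phi=0$ is the usual wealth equation.

Let $\mathbb H$ be a filtration in which $R$ is a Brownian motion with a continuous adapted drift. An $\mathbb H$-progressive pair $(\pi,c)$ is \emph{admissible} if $\int_0^T(|\pi_t|^2+c_t)dt<\infty$, $c_t\geq Z_t$ and $X_t\geq m(t)Z_t$. In the setting of \cite{Yu}, the last condition is equivalent to $X\geq0$ by Lemma 4.1 there. For a measurable functional $\mathcal U$ of $(c,X)\in L^1[0,T]\times C[0,T]$, we define
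\begin{equation}\label{value}
v_{\mathbb H}(y,\phi)\triangleq\sup_{(\pi,c)\ \text{admissible}}\E\big[\mathcal U(c,X)\big].
\end{equation}
An expectation is $-\infty$ if the negative part is not integrable. We abbreviate $v_{\mathbb F^S}$ to $v_S$. The main example is
\begin{equation}\label{pref}
\mathcal U(c,X)=\int_{[0,T]}U(t,\zeta_t)\,\nu(dt),\qquad \zeta_t\triangleq c_t-Z_t\ \ (t<T),\qquad\zeta_T\triangleq X_T,
\end{equation}
where $\nu$ is Lebesgue measure, the unit mass at $T$, or their sum. The criterion of \cite{Yu} corresponds to the sum and $U(t,x)=x^p/p$.

\section{The Value of Observing the Drift}\label{sec3}

\subsection{The Filter and Its Forgetting Rate}
By the Kalman-Bucy theorem \cite[Theorem 10.3]{LS}, the estimate $\hat Y_t=\E[Y_t|\mathcal F^S_t]$ solves
\begin{equation}\label{filter}
d\hat Y_t=A\hat Y_tdt+K_td\hat W_t,\qquad d\hat W_t=dR_t-\hat\mu_tdt,\qquad\hat\mu_t\triangleq b+C\hat Y_t,\qquad \hat Y_0=\eta.
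\end{equation}
The innovation $\hat W$ is a Brownian motion which generates $\mathbb F^S$. The gain is $K_t=\Sigma+\Omega_tC^\top$, where $\Omega_t$ is the covariance of $Y_t-\hat Y_t$. With $F_t\triangleq A-K_tC$, the Riccati equation for $\Omega$ can be arranged as
\begin{equation}\label{ric}
\dot\Omega_t=F_t\Omega_t+\Omega_tF_t^\top+\Omega_tC^\top C\Omega_t+D.
\end{equation}
A matrix is called stable if its eigenvalues have negative real parts.

\begin{assumption}\label{ass1}
The pair $(A,C)$ is observable, and $\Omega_t$ converges as $t\to\infty$ to a limit $\Omega_\infty$ for which $F_\infty$ is stable.
\end{assumption}

For an observable pair this holds, for instance, whenever $D$ is positive definite. We call the model \emph{minimal} if in addition $\Cov(\hat Y_t)$ is nonsingular for some $t>0$. The \emph{forgetting rate} of the filter is
\[
\kappa\triangleq-\tr F_\infty>0.
\]
Let $\dot\Phi_t=F_t\Phi_t$ with $\Phi_0=\Id$, and define
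\begin{equation}\label{defs}
h_t\triangleq C\Phi_t,\qquad J_t\triangleq\int_t^\infty h_s^\top h_sds,\qquad O_t\triangleq\Phi_t^{-\top}J_t\Phi_t^{-1},\qquad\I_t\triangleq\frac12\log\frac{\det J_0}{\det J_t}.
\end{equation}

\begin{lemma}\label{stab}
Under Assumption \ref{ass1}, $\Phi_t$ decays exponentially, each $J_t$ is positive definite, and $O_t$ converges to a positive definite solution of $F_\infty^\top O_\infty+O_\infty F_\infty+C^\top C=0$. Moreover, $\sup_{t\geq0}|\I_t-\kappa t|<\infty$.
\end{lemma}
\begin{proof}
The difference $E_t=\Omega_t-\Omega_\infty$ tends to zero and solves $\dot E=F_\infty E+EF_\infty^\top-EC^\top CE$, whose linearization is stable. Hence $F_t\to F_\infty$ exponentially fast, and Gronwall's inequality gives $\|\Phi_s\Phi_t^{-1}\|\leq ke^{-\varepsilon(s-t)}$ for $s\geq t$ and some $k,\varepsilon>0$.

If $h_sx=0$ for all $s\geq t$, then $z_s=\Phi_sx$ satisfies $\dot z=Az$ and $Cz=0$ on $[t,\infty)$, so $x=0$ by observability. Thus $J_t>0$. By dominated convergence, $O_t$ tends to $\int_0^\infty e^{sF_\infty^\top}C^\top Ce^{sF_\infty}ds$. This matrix solves the stated equation and is positive definite for the same reason. Finally,
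\[
\I_t=\tfrac12\log\det J_0-\tfrac12\log\det O_t-\int_0^t\tr F_s\,ds=\kappa t+O(1).\qedhere
\]
\end{proof}

We now introduce a third investor. He observes the prices, and at time zero he is told the Gaussian vector
\begin{equation}\label{signal}
L\triangleq\int_0^\infty h_s^\top d\hat W_s.
\end{equation}
His filtration is $\mathbb G\triangleq\mathbb F^S\vee\sigma(L)$. The number $\I_t$ is the mutual information between $L$ and the prices up to time $t$. We put $L_t=\int_0^th_s^\top d\hat W_s$.

\subsection{Models with the Same Price Law}
For a symmetric matrix $\Delta$, set $A_0=A-\Sigma C$ and
\begin{equation}\label{shift}
\Sigma^\Delta=\Sigma-\Delta C^\top,\qquad D^\Delta=D-A_0\Delta-\Delta A_0^\top-\Delta C^\top C\Delta,\qquad\Omega_0^\Delta=\Omega_0+\Delta.
\end{equation}
The formula for $D^\Delta$ is equivalent to
\begin{equation}\label{shift2}
A\Delta+\Delta A^\top+\Sigma^\Delta(\Sigma^\Delta)^\top+D^\Delta=\Sigma\Sigma^\top+D.
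\end{equation}
We call $\Delta$ \emph{feasible} if $D^\Delta\geq0$ and $\Omega_0^\Delta\geq0$. In this case $\M^\Delta$ denotes the model with the coefficients \eqref{shift} and with $A,b,C,\eta$ unchanged. The next lemma is a form of a classical construction, see \cite{BLP}. We include the short proof.

\begin{lemma}\label{real}
If $\Delta$ is feasible, then $\M^\Delta$ has the error covariance $\Omega_t+\Delta$, the gain $K_t$ and the same price law as $\M$. Under Assumption \ref{ass1}, the matrix $\Delta^+\triangleq O_\infty^{-1}-\Omega_\infty$ is feasible, $D^{\Delta^+}=0$, and $\Omega_t+\Delta^+=O_t^{-1}$ for all $t\geq0$.
\end{lemma}
\begin{proof}
Let $\Delta$ be any symmetric matrix and $\Omega_t'=\Omega_t+\Delta$. Then $\Sigma^\Delta+\Omega'_tC^\top=K_t$. Since $F_t+\Omega_tC^\top C=A_0$, equation \eqref{ric} gives
\begin{equation}\label{ric2}
\dot\Omega'_t=F_t\Omega'_t+\Omega'_tF_t^\top+\Omega'_tC^\top C\Omega'_t+D^\Delta.
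\end{equation}
For feasible $\Delta$ this is the Riccati equation of $\M^\Delta$. The system \eqref{filter}, which determines the law of $R$, is therefore unchanged.

Take $\Delta=\Delta^+$ and let $t\to\infty$ in \eqref{ric2}. The equation for $O_\infty$ shows that $D^{\Delta^+}=0$. For large $t$, the matrices $(\Omega'_t)^{-1}$ and $O_t$ are then bounded solutions of $\dot P=-F_t^\top P-PF_t-C^\top C$. Hence $\Phi_t^\top((\Omega'_t)^{-1}-O_t)\Phi_t$ is constant and tends to zero. So $\Omega'_t=O_t^{-1}$ for large $t$. Both sides solve \eqref{ric2} on $[0,\infty)$, and they agree everywhere by uniqueness. In particular $\Omega'_0>0$.
\end{proof}

We call $\M^+\triangleq\M^{\Delta^+}$ the \emph{extremal model}.

To state the condition on preferences, we need the largest variance ratio of the returns,
\begin{equation}\label{Lambda}
\Lambda\triangleq\sup\Big\{\Var\Big(\int_0^tf_s^\top dR_s\Big):\ t>0,\ f\ \text{deterministic},\ \int_0^t|f_s|^2ds=1\Big\}.
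\end{equation}
We will see in Section \ref{sec52} that $1\leq\Lambda<\infty$ when Assumption \ref{ass1} holds and $A$ is stable.

\begin{assumption}\label{ass2}
The matrix $A$ is stable, and constants $\underline\gamma$, $\bar\gamma$ are given with
\[
1-1/\Lambda<\underline\gamma<1<\bar\gamma<\infty.
\]
The criterion has the form \eqref{pref}, where $U$ is measurable in $t$ and twice continuously differentiable in $x>0$, with $U_x>0$ and
\[
\underline\gamma\leq-\frac{xU_{xx}(t,x)}{U_x(t,x)}\leq\bar\gamma.
\]
The functions $U(t,1)$ and $\log U_x(t,1)$ are bounded on $[0,T]$, and $U(t,0)=U(t,0+)$.
\end{assumption}

\subsection{The Main Results}

\begin{theorem}[The Comparison Theorem]\label{thm1}
Let $\M$ satisfy Assumption \ref{ass1}. The following statements hold for every criterion $\mathcal U$, every horizon and habit, and all $y>0$ and $\phi\in\R$.
\begin{itemize}
\item[(1)] We have $v_S\leq v_{\mathbb F}\leq v_{\mathbb G}$. In the extremal model $\mathbb F=\mathbb G$, so its full information value equals $v_{\mathbb G}$.
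\item[(2)] If $\Delta_1\leq\Delta_2$ are feasible, the full information value of $\M^{\Delta_1}$ is at most that of $\M^{\Delta_2}$.
\item[(3)] If $\M$ is minimal, then $\mathbb G$ and $\kappa$ are determined by the price law, and $v_{\mathbb G}$ is the maximum of the full information value over all $n$-factor models with this price law.
\end{itemize}
\end{theorem}

\begin{theorem}[The Fee Theorem]\label{thm2}
Under Assumptions \ref{ass1} and \ref{ass2}, the values $v_S$ and $v_{\mathbb G}$ are finite, and there is a constant $M\geq1$ such that
\begin{equation}\label{fee}
v_S(y/M,\phi+\kappa)\ \leq\ v_{\mathbb G}(y,\phi)\ \leq\ v_S(My,\phi+\kappa).
\end{equation}
The constant depends only on $\M$, $\underline\gamma$ and $\bar\gamma$. It is independent of $T$, $\nu$, $U$, $\alpha$, $\delta$, $z_0$, $y$ and $\phi$.
\end{theorem}

Taking $\phi=-\kappa$ and combining the two theorems, we obtain the answer to our question.

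\begin{corollary}\label{cor1}
Let $\M$ be minimal and let Assumptions \ref{ass1} and \ref{ass2} hold. In every $n$-factor model with the same price law,
\[
v_{\mathbb F}(y,-\kappa)\leq v_S(My,0),
\]
and in the extremal model we also have $v_{\mathbb F}(y,-\kappa)\geq v_S(y/M,0)$.
\end{corollary}

No smaller fee has the first property uniformly in $T$. Indeed, for utility of terminal wealth, lowering the fee by $\varepsilon$ has the same effect as multiplying $y$ by $e^{\varepsilon T}$. For power utility of terminal wealth, the constants can be made explicit.

\begin{corollary}\label{cor2}
Let Assumption \ref{ass1} hold and let $A$ be stable. Let $\nu$ be the unit mass at $T$ and $U(T,x)=x^p/p$, with $p\neq0$ and $p\Lambda<1$. Then
\[
v_{\mathbb G}(y,0)=v_S(\Theta_Te^{\I_T}y,0),
\]
where $\Theta_T$ lies between $1$ and $(1-p\Lambda)^{-n/2}$. In particular, $v_{\mathbb F}(y,0)\leq v_S(e^{\I_T}y,0)$ for all $p<0$.
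\end{corollary}

\begin{remark}
The threshold $1-1/\Lambda$ in Assumption \ref{ass2} cannot be lowered. If $0<p<1$ and $p\Lambda>1$, choose $T$ and a deterministic $f$ with $p\Var(\int_0^Tf^\top dR)>\int_0^T|f|^2dt$. Under the policy $c=Z$, $\pi=j(X-mZ)f$, the terminal wealth is lognormal and $\E[X_T^p]\to\infty$ as $j\to\infty$. Thus $v_S$ is infinite for power utility of terminal wealth. Remark \ref{remmin} shows that minimality cannot be dropped from Theorem \ref{thm1}(3).
\end{remark}

\section{Proof of the Comparison Theorem}\label{sec4}
We first record that independent randomization has no value.

\begin{lemma}\label{rand}
Let $\mathbb H$ and $\mathbb H'$ be filtrations as in \eqref{value}. Suppose that $\mathbb H'\subset\mathbb H\vee\sigma(\beta)$, where $\beta$ takes values in a Polish space and is independent of $\mathcal H_\infty$. Then $v_{\mathbb H'}\leq v_{\mathbb H}$.
\end{lemma}
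\begin{proof}
The decomposition of $R$ is the same in $\mathbb H$ and in $\mathbb H\vee\sigma(\beta)$. An $\mathbb H'$-admissible pair is admissible in the latter filtration, with the same wealth. Up to a $dt\otimes d\PP$-null set, it has the form $(\pi,c)(t,\omega,\beta(\omega))$, where $(\pi,c)(t,\omega,u)$ is measurable for the product of the $\mathbb H$-predictable and the Borel $\sigma$-fields. By \cite{SY}, the corresponding wealth has a version which is measurable in $u$, and substituting $u=\beta$ gives the original wealth. By independence and Fubini's theorem, the pair with $u$ frozen is $\mathbb H$-admissible for almost every $u$. If the original expected utility exceeds $-\infty$, it is the average of the expected utilities of the frozen pairs. It is therefore at most $v_{\mathbb H}$.
\end{proof}

The next lemma is the innovations form of the smoothing formula \cite{KF}. What matters here is that the future enters it through the same vector $L$ at every time.

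\begin{lemma}\label{smooth}
In any $n$-factor model with $\int_0^\infty\|h_s\|^2ds<\infty$, we have
\begin{equation}\label{sm}
Y_t=\hat Y_t+\Omega_t\Phi_t^{-\top}(L-L_t)+\beta_t,\qquad t\geq0,
\end{equation}
where $\beta$ is a continuous centered Gaussian process independent of $\mathcal F^S_\infty$, and $\Cov(\beta_t)=\Omega_t-\Omega_tO_t\Omega_t$.
\end{lemma}
\begin{proof}
The error $e=Y-\hat Y$ satisfies
\[
de_t=F_te_tdt-\Omega_tC^\top dW_t+D^{1/2}dB_t,\qquad d\hat W_t=Ce_tdt+dW_t.
\]
The vector $e_t$ is independent of $\mathcal F^S_t$. For $u\geq t$ we have $\E[e_ue_t^\top]=\Phi_u\Phi_t^{-1}\Omega_t$, and hence
\[
\E\big[(\hat W_u-\hat W_t)e_t^\top\big]=\int_t^uh_s\,ds\ \Phi_t^{-1}\Omega_t.
\]
The vector $\Omega_t\Phi_t^{-\top}(L-L_t)$ has the same covariances with $\hat W$. So the process $\beta$ defined by \eqref{sm} is uncorrelated with $\hat W$, and the two are independent because they are jointly Gaussian. The formula for $\Cov(\beta_t)$ follows from $\Cov(L-L_t)=J_t$.
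\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(1) By Lemma \ref{real}, the processes $\hat W$ and $\hat Y$ and the vector $L$ are the same functionals of $R$ in $\M$ and in $\M^+$. The error covariance of $\M^+$ is $O_t^{-1}$, so $\beta=0$ in that model. Its factors are
\[
Y_t^+=\hat Y_t+\Phi_tJ_t^{-1}(L-L_t),\qquad Y_0^+=\eta+J_0^{-1}L.
\]
Thus its full filtration is $\mathbb G$. In particular, $R$ is a Brownian motion with continuous drift in $\mathbb G$. In the model $\M$, formula \eqref{sm} gives $\mathbb F^S\subset\mathbb F\subset\mathbb G\vee\sigma(\beta)$, and Lemma \ref{rand} applies.

(2) By \eqref{shift} and \eqref{shift2}, we have $(\M^{\Delta_1})^{\Delta_2-\Delta_1}=\M^{\Delta_2}$. It therefore suffices to compare $\M$ with $\M^\Delta$ for a feasible $\Delta\geq0$. We construct $\M$ by filtering inside $\M^\Delta$.

Let $(R,Y',W',B')$ follow $\M^\Delta$. We may take $Y_0'=Y_0+e$, where $Y_0\sim\mathrm N(\eta,\Omega_0)$ and $e\sim\mathrm N(0,\Delta)$ are independent of each other and of $(W',B')$. For $x\in\ker\Delta$, \eqref{shift} gives $x^\top D^\Delta x=x^\top Dx$. Hence there is an orthogonal matrix $Q$ with $Q(D^\Delta)^{1/2}=D^{1/2}$ on $\ker\Delta$, and then a matrix $P$ with
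\[
P\Delta=D^{1/2}-Q(D^\Delta)^{1/2}.
\]
Consider the signal $d\Xi_t=PY'_tdt+Q\,dB'_t$ and the filtration $\mathbb H'$ generated by $(Y_0,R,\Xi)$. If the error covariance of the filter of $Y'$ in $\mathbb H'$ equals $\Delta$, the gains for $R$ and $\Xi$ are
\[
\Sigma^\Delta+\Delta C^\top=\Sigma,\qquad(D^\Delta)^{1/2}Q^\top+\Delta P^\top=D^{1/2}.
\]
Identity \eqref{shift2} says that $\Delta$ is a stationary solution of the Riccati equation of this filter. It is also the initial error covariance. By the Kalman-Bucy theorem, $R$ and $Y_t\triangleq\E[Y'_t|\mathcal H'_t]$ solve \eqref{model}, with the innovations in place of $(W,B)$. So $(R,Y)$ is a copy of $\M$.

Let $\beta$ consist of $Y_0-\E[Y_0|Y_0']$ and the projection of $B'$ onto $\ker D^\Delta$. Then $\beta$ is independent of $(R,Y')$, and $(R,Y)$ is adapted to the filtration of $(R,Y')$ enlarged by $\beta$. Lemma \ref{rand} gives the claim.

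(3) Let $\M'$ be any $n$-factor model with the same price law, and mark its objects by primes. The process $\hat\mu$ is the drift of $R$ in its own filtration. Hence $\hat\mu$ and $\hat W$ are the same functionals of $R$ in both models. Up to a deterministic term, \eqref{filter} gives
\begin{equation}\label{kernel}
\hat Y_t=\Phi_t\int_0^t\Phi_s^{-1}K_s\,dR_s.
\end{equation}
On bounded intervals the law of $R$ is equivalent to Wiener measure, so the kernel of $\hat\mu$ against $dR$ is unique:
\[
h_t\Phi_s^{-1}K_s=h'_t(\Phi'_s)^{-1}K'_s,\qquad0\leq s\leq t.
\]
Both sides are real analytic, so the identity holds for all $s,t\geq0$. By minimality and \eqref{kernel}, the columns of the matrices $\Phi_s^{-1}K_s$ span $\R^n$. Consequently $h=h'P$ for a constant matrix $P$, which is invertible because $J_0>0$.

It follows that $h'$ is square integrable, $L=P^\top L'$ and $\I'_t=\I_t$. Thus $\mathbb G$ and $\kappa=\lim\I_t/t$ are determined by the price law. Lemmas \ref{smooth} and \ref{rand}, applied to $\M'$, bound its full information value by $v_{\mathbb G}$. The bound is attained by $\M^+$.
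\end{proof}

\section{Proof of the Fee Theorem}\label{sec5}
Assumptions \ref{ass1} and \ref{ass2} are in force. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\M$, $\underline\gamma$ and $\bar\gamma$. So does $\varepsilon>0$, which may decrease from line to line. We write $\varphi(\cdot\,;N)$ for the density of $\mathrm N(0,N)$.

\subsection{The Budget Constraints}
The state price density in $\mathbb F^S$ is
\[
H_t=e^{-\ell_t},\qquad\ell_t\triangleq\int_0^t\hat\mu_s^\top d\hat W_s+\frac12\int_0^t|\hat\mu_s|^2ds.
\]
It is a martingale, since the Gaussian process $\hat\mu$ satisfies Novikov's condition on short intervals \cite[Corollary 3.5.14]{KS}. We normalize the signal by setting
\[
G=J_0^{-1/2}L,\qquad G_t=J_0^{-1/2}L_t,\qquad N_t=J_0^{-1/2}J_tJ_0^{-1/2},\qquad\epsilon_t=N_t^{-1/2}(G-G_t).
\]
Both $G$ and $\epsilon_t$ are standard normal, $\epsilon_t$ is independent of $\mathcal F^S_t$, and $\det N_t=e^{-2\I_t}$. The conditional density of $G$ given $\mathcal F_t^S$, relative to its law, is $q_t(g)=\varphi(g-G_t;N_t)/\varphi(g;\Id)$. Therefore
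\begin{equation}\label{dec}
\E\big[f(\cdot,G)/q_t(G)\,\big|\,G=g\big]=\E[f(\cdot,g)]
\end{equation}
for every nonnegative $\mathcal F^S_t\otimes\mathcal B(\R^n)$-measurable $f$. As in \cite{AIS} and \cite{ABS}, we define
\begin{equation}\label{HG}
H^G_t\triangleq H_t/q_t(G)=H_t\exp\Big(-\I_t+\tfrac12|\epsilon_t|^2-\tfrac12|G|^2\Big).
\end{equation}

The habit is removed by the change of variables of \cite{SS}. Put $w(t)=1+\delta(t)m(t)$, and note that $w(T)=1$.

\begin{lemma}\label{budget}
The values $v_S(y,\phi)$ and $v_{\mathbb G}(y,\phi)$ are the suprema of $\E\int U(t,\zeta_t)d\nu$ over the nonnegative processes $\zeta$, progressive for the respective filtration, which satisfy respectively
\[
\E\int H_te^{-\phi t}w(t)\zeta_t\,d\nu\leq y\qquad\text{and}\qquad\E\Big[\int H^G_te^{-\phi t}w(t)\zeta_t\,d\nu\,\Big|\,G\Big]\leq y\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
Since $m'=-1-(\delta-\alpha)m$, equation \eqref{wealth} is equivalent to
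\begin{equation}\label{surplus}
e^{-\phi t}(X_t-m(t)Z_t)+\int_0^te^{-\phi s}w(s)\zeta_sds=y+\int_0^te^{-\phi s}\pi_s^\top dR_s.
\end{equation}
Under $H_T\cdot\PP$, the process $R$ is a Brownian motion on $[0,T]$. By \eqref{dec}, $H^G$ is the density process in $\mathbb G$ of a measure under which $R$ is a Brownian motion on $[0,T]$ independent of $G$. For an admissible pair, \eqref{surplus} is a nonnegative local martingale under the corresponding measure. This gives the budget constraints.

Conversely, let $\zeta$ satisfy the constraint. Set it equal to zero on $[0,T)$ or at $T$ if $\nu$ does not charge that set. Under the corresponding measure, every martingale is its initial value plus an integral with respect to $R$. Choose $e^{-\phi t}\pi_t$ to be the integrand for the martingale with terminal value $\int e^{-\phi t}w\zeta\,d\nu$. Solve $dZ=((\delta-\alpha)Z+\delta\zeta)dt$ and put $c=Z+\zeta$. Then \eqref{surplus} gives $X\geq mZ$ and $X_T\geq\zeta_T$.
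\end{proof}

By \eqref{HG}, the two state price densities differ by the discount factor $e^{-\I_t}$ and by two terms whose laws do not depend on $t$. These terms cannot simply be ignored, because the investor's spending may be concentrated on events of exponentially small probability. We need to control $G$ on those events.

\subsection{A Uniform Density Estimate}\label{sec52}
Let $I_1$ and $I_2$ denote the single and double Wiener integrals of an isonormal process. Let $\Gamma$ be a symmetric Hilbert-Schmidt operator with eigenvalues $a_j$, and let $f_j$ be the coordinates of $f$ in an orthonormal eigenbasis. Then
\begin{equation}\label{quad}
I_1(f)+\tfrac12I_2(\Gamma)=\sum_j\Big(f_j\xi_j+\tfrac12a_j(\xi_j^2-1)\Big),
\end{equation}
where the $\xi_j$ are independent and standard normal. The variance is $\|f\|^2+\frac12\|\Gamma\|_{HS}^2$.

\begin{lemma}\label{llt}
For each $a>0$ there are $k,l\geq1$ with the following property. If $q$ has the form \eqref{quad}, with operator norm $\|\Gamma\|\leq a$ and variance $\sigma^2$, then
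\[
\sup_{x\in\R}\PP(|q-x|\leq1)\leq\frac k{1+\sigma},\qquad\PP(|q|\leq l)\geq\frac1{k(1+\sigma)}.
\]
\end{lemma}
\begin{proof}
We may assume that $\sigma>0$, so that $q$ has a density. By \cite[Theorem 5.1.3]{NP}, the Kolmogorov distance between $q$ and $\mathrm N(0,\sigma^2)$ is at most $\sigma^{-2}\E|\sigma^2-\varrho|$. Here $\varrho=\langle\mathsf Dq,-\mathsf D\mathsf L^{-1}q\rangle$, with $\mathsf D$ the Malliavin derivative and $\mathsf L$ the Ornstein-Uhlenbeck generator. In our case
\[
\varrho=\sum_j(f_j+a_j\xi_j)(f_j+\tfrac12a_j\xi_j),\qquad\E\varrho=\sigma^2,\qquad\Var\varrho=\sum_j\big(\tfrac94a_j^2f_j^2+\tfrac12a_j^4\big)\leq\tfrac94a^2\sigma^2.
\]
So the probability that $q$ lies in an interval differs from the normal probability by at most $3a/\sigma$. This gives $\PP(|q-x|\leq1)\leq\min\{1,(1+3a)/\sigma\}$.

Take $l=10(1+3a)$. If $\sigma\leq l/2$, Chebyshev's inequality gives $\PP(|q|\leq l)\geq3/4$. If $\sigma>l/2$, we use $\varphi(2;1)>1/20$ to get $\PP(|q|\leq l)\geq l/(10\sigma)-3a/\sigma=1/\sigma$.
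\end{proof}

Fix $t\geq0$. By \eqref{filter},
\[
\hat\mu_u=\bar m_u+\int_0^uV(u,s)d\hat W_s,\qquad\bar m_u=b+Ce^{uA}\eta,\qquad V(u,s)=Ce^{(u-s)A}K_s.
\]
Let $V$ be the Volterra operator on $L^2([0,t];\R^d)$ with this kernel. Expanding $\ell_t$ in Wiener integrals of $\hat W$, we get
\begin{equation}\label{chaos}
\ell_t=\E\ell_t+I_1(f)+\tfrac12I_2(\Gamma),\qquad f=(\Id+V^*)\bar m,\qquad\Gamma=(\Id+V)^*(\Id+V)-\Id.
\end{equation}
We extend $f$ and $\Gamma$ by zero to $L^2([0,\infty);\R^d)$. Since $A$ is stable and $K$ is bounded, we have, uniformly in $t$,
\begin{equation}\label{decay}
|f(s)|\lesssim1,\qquad\|V(u,s)\|+\|\Gamma(u,s)\|\lesssim e^{-\varepsilon|u-s|}.
\end{equation}
For deterministic $\chi$, the variance of $\int_0^t\chi^\top dR$ is $\|(\Id+V^*)\chi\|^2$. Hence $\Lambda=\sup_t\|\Id+V\|^2$. This is finite by \eqref{decay}, and it is at least $1$ because $V$ is compact. It follows that the spectrum of $\Gamma$ lies in $[-1,\Lambda-1]$.

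With the convention $1/0=\infty$, Assumption \ref{ass2} allows us to fix $r_\pm$ such that
\begin{equation}\label{rpm}
-1<r_-<\frac1{\bar\gamma}-1<\frac1{\underline\gamma}-1<r_+<\frac1{\Lambda-1}.
\end{equation}
For $r\in[r_-,r_+]$, the operator $\RR_r\triangleq(\Id-r\Gamma)^{-1}$ is bounded above and below by positive constants, uniformly in $r$ and $t$. From \eqref{quad},
\begin{equation}\label{mgf}
\E e^{r\ell_t}=\exp\Big(r\E\ell_t+\tfrac{r^2}2\langle f,\RR_rf\rangle\Big)\prod_j(1-ra_j)^{-1/2}e^{-ra_j/2},
\end{equation}
which is finite and locally bounded in $t$. Let $\PP_r$ be the probability with density proportional to $e^{r\ell_t}$, and let $\sigma_r^2$ be the variance of $\ell_t$ under $\PP_r$.

\begin{lemma}\label{tilt}
There is $l\geq1$ such that, uniformly in $t\geq0$, $r\in[r_-,r_+]$ and $x\in\R$,
\[
\PP_r\big(|\ell_t-x|\leq1,\ G\in dg\big)\lesssim\frac{e^{-\varepsilon|g|^2}}{1+\sigma_r}\,dg,\qquad\PP_r\big(|\ell_t-\E_r\ell_t|\leq l\big)\gtrsim\frac1{1+\sigma_r}.
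\]
\end{lemma}
\begin{proof}
Under $\PP_r$, the $\xi_j$ are independent and normal, with means $rf_j/(1-ra_j)$ and variances $1/(1-ra_j)$. So there is a $\PP_r$-isonormal process, with integrals $\tilde I_1$ and $\tilde I_2$, such that
\begin{equation}\label{under}
I_1(\chi)=r\langle\chi,\RR_rf\rangle+\tilde I_1(\RR_r^{1/2}\chi),\qquad\ell_t=\E_r\ell_t+\tilde I_1(\tilde f)+\tfrac12\tilde I_2(\tilde\Gamma),
\end{equation}
where $\tilde f=\RR_r^{3/2}f$ and $\tilde\Gamma=\RR_r\Gamma$. Since $\|\tilde\Gamma\|\lesssim1$, the second claim follows from Lemma \ref{llt}.

The coordinates of $G$ are $I_1(\chi_i)$, where $\chi_1,\dots,\chi_n$ are the columns of $hJ_0^{-1/2}$. These functions are orthonormal and decay exponentially. Although $\|f\|$ may grow with $t$, we claim that
\begin{equation}\label{CT}
|\langle\chi_i,\RR_rf\rangle|+|\langle\chi_i,\RR_r^2f\rangle|\lesssim1.
\end{equation}
We use the conjugation argument of Combes and Thomas \cite{CT}. Let $E$ be multiplication by $e^{-\varepsilon's}$ on $L^2([0,t];\R^d)$. By \eqref{decay} and Schur's test,
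\[
\|E\Gamma E^{-1}-\Gamma\|\lesssim\int_\R e^{-\varepsilon|x|}\,|e^{\varepsilon'x}-1|\,dx,
\]
which tends to zero with $\varepsilon'$. We can thus fix $\varepsilon'>0$, independently of $t$ and $r$, so that $E\RR_rE^{-1}=(\Id-rE\Gamma E^{-1})^{-1}$ is uniformly bounded and $\|E^{-1}\chi_i\|\lesssim1$. We also have $\|Ef\|\lesssim1$, because $f$ is bounded. For $j=1,2$, the function $\RR_r^jf$ is supported in $[0,t]$, and
\[
\langle\chi_i,\RR_r^jf\rangle=\langle E^{-1}\chi_i,(E\RR_rE^{-1})^jEf\rangle.
\]
This proves \eqref{CT}.

By \eqref{under} and \eqref{CT}, the vector $G$ is Gaussian under $\PP_r$, with a bounded mean and a covariance comparable to $\Id$. Its density is therefore $\lesssim e^{-\varepsilon|g|^2}$.

Let $P$ be the orthogonal projection onto the span of the vectors $\RR_r^{1/2}\chi_i$, and let $P^\perp=\Id-P$. The Gram matrix of these vectors is comparable to $\Id$. Since $\langle\RR_r^{1/2}\chi_i,\tilde f\rangle=\langle\chi_i,\RR_r^2f\rangle$, \eqref{CT} gives $\|P\tilde f\|\lesssim1$. Conditioning on $G=g$ fixes the component $z$ of the $\PP_r$-isonormal process in the range of $P$, and $\|z\|\lesssim1+|g|$. Conditionally, $\ell_t$ is a constant plus a variable of the form \eqref{quad}, with coefficients
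\[
P^\perp(\tilde f+\tilde\Gamma z)\qquad\text{and}\qquad P^\perp\tilde\Gamma P^\perp.
\]
Denote its standard deviation by $\sigma_r(g)$. As $\|\tilde\Gamma-P^\perp\tilde\Gamma P^\perp\|_{HS}\leq2\sqrt n\|\tilde\Gamma\|$, the triangle inequality gives $|\sigma_r-\sigma_r(g)|\lesssim1+|g|$. Lemma \ref{llt} now yields
\[
\PP_r\big(|\ell_t-x|\leq1\,\big|\,G=g\big)\lesssim\frac1{1+\sigma_r(g)}\lesssim\frac{1+|g|}{1+\sigma_r}.
\]
Multiplying by the density of $G$ proves the first claim.
\end{proof}

The factors $1+\sigma_r$ in the two estimates match. This allows us to pass from exponential weights to general weights with no loss in $t$.

\begin{lemma}\label{key}
Let $\psi>0$ be continuously differentiable, with $1/\bar\gamma-1\leq\psi'/\psi\leq1/\underline\gamma-1$. Uniformly in $t\geq0$ and $\psi$,
\[
\E\big[\psi(\ell_t);\ G\in dg\big]\lesssim\E[\psi(\ell_t)]\ e^{-\varepsilon|g|^2}dg.
\]
\end{lemma}
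\begin{proof}
The claim is clear if $\ell_t$ is constant. Otherwise $r\mapsto\E_r\ell_t$ is continuous and strictly increasing. Put $x_\pm=\E_{r_\pm}\ell_t$. For $x\in[x_-,x_+]$, define $r(x)$ by $\E_{r(x)}\ell_t=x$. Set $r(x)=r_-$ for $x<x_-$ and $r(x)=r_+$ for $x>x_+$, and let
\[
\Psi(x)=\frac{\psi(x)\,e^{-r(x)x}\,\E e^{r(x)\ell_t}}{1+\sigma_{r(x)}}.
\]
Since $\log\psi$ is Lipschitz, on the event $\{|\ell_t-x|\leq l\}$ we have
\[
\psi(\ell_t)\,d\PP\asymp(1+\sigma_{r(x)})\Psi(x)\,d\PP_{r(x)}.
\]
The first estimate of Lemma \ref{tilt} gives
\[
\E\big[\psi(\ell_t);G\in dg\big]=\frac12\int_\R\E\big[\psi(\ell_t);\,|\ell_t-x|\leq1,\,G\in dg\big]dx\lesssim e^{-\varepsilon|g|^2}dg\int_\R\Psi(x)dx.
\]
The second gives $\E[\psi(\ell_t);|\ell_t-x|\leq l]\gtrsim\Psi(x)$ for $x\in[x_-,x_+]$. Using this at the two endpoints, and also integrating it in $x$, we get
\[
\E[\psi(\ell_t)]\gtrsim\Psi(x_-)+\Psi(x_+)+\int_{x_-}^{x_+}\Psi(x)dx.
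\]
By \eqref{rpm}, we have $\Psi'/\Psi\leq1/\underline\gamma-1-r_+<0$ on $(x_+,\infty)$ and $\Psi'/\Psi\geq1/\bar\gamma-1-r_->0$ on $(-\infty,x_-)$. So the integral of $\Psi$ outside $[x_-,x_+]$ is $\lesssim\Psi(x_-)+\Psi(x_+)$. Hence $\int_\R\Psi\lesssim\E[\psi(\ell_t)]$.
\end{proof}

\subsection{The Two Inequalities}
\begin{proof}[Proof of Theorem \ref{thm2}]
Set $\tilde H_t=H_te^{-\phi t-\I_t}w(t)$. Consider the auxiliary problem
\[
u(y)\triangleq\sup\Big\{\E\int U(t,\zeta_t)d\nu:\ \zeta\geq0\ \text{is $\mathbb F^S$-progressive},\ \E\int\tilde H_t\zeta_td\nu\leq y\Big\}.
\]
By Lemmas \ref{stab} and \ref{budget}, with $M_0=\exp\sup_t|\I_t-\kappa t|$,
\begin{equation}\label{M0}
v_S(y/M_0,\phi+\kappa)\leq u(y)\leq v_S(M_0y,\phi+\kappa).
\end{equation}
We will show that $u$ is finite and that, for some $M_1\lesssim1$ and all $y>0$,
\begin{equation}\label{M1}
v_{\mathbb G}(y/M_1,\phi)\leq u(y)\leq v_{\mathbb G}(M_1y,\phi).
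\end{equation}
The theorem then follows with $M=M_0M_1$.

\smallskip
\emph{Step 1: the spending measure.} Let $\iota(t,\cdot)$ be the inverse of $U_x(t,\cdot)$. Its elasticity $z\iota_z/\iota$ lies in $[-1/\underline\gamma,-1/\bar\gamma]$, and $\partial_zU(t,\iota(t,z))=z\iota_z(t,z)$. Hence
\[
z\,\iota(t,z)+|U(t,\iota(t,z))|\leq k_U\big(z^{1-1/\underline\gamma}+z^{1-1/\bar\gamma}\big),\qquad 0\le t\le T,\ z>0.
\]
The constant $k_U$ depends on $U$ and is used only for integrability. By \eqref{mgf} and monotone and dominated convergence, there is $\tau>0$ such that $\zeta^*_t=\iota(t,\tau\tilde H_t)$ satisfies $\E\int\tilde H_t\zeta^*_td\nu=y$. Its utility is integrable. By concavity it is optimal, so $u(y)$ is finite.

Define a probability measure on pairs $(\omega,t)$ by
\[
\Pi(d\omega,dt)=y^{-1}\tilde H_t\zeta^*_t\,\PP(d\omega)\nu(dt),
\]
and let $\Pi_t$ be its conditional law given $t$. For fixed $t$ we have $\tilde H_t\zeta_t^*=\psi_t(\ell_t)$, where $\psi_t$ satisfies the hypothesis of Lemma \ref{key}. Therefore
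\begin{equation}\label{dens}
\Pi_t(G\in dg)\lesssim e^{-\varepsilon|g|^2}dg.
\end{equation}
The density of $\Pi_t$ with respect to $\PP$ is $\mathcal F_t^S$-measurable. So under $\Pi_t$ the vector $\epsilon_t$ is still standard normal and independent of $\mathcal F^S_t$.

Integrating the bounds on the relative risk aversion twice gives, for $x>0$ and $\vartheta\geq0$,
\[
\frac{\vartheta^{1-\bar\gamma}-1}{1-\bar\gamma}\leq\frac{U(t,\vartheta x)-U(t,x)}{xU_x(t,x)}\leq\frac{\vartheta^{1-\underline\gamma}-1}{1-\underline\gamma}.
\]
Since $U_x(t,\zeta^*_t)=\tau\tilde H_t$, every nonnegative process $\vartheta$ satisfies
\begin{equation}\label{sand}
\tau y\,\frac{\E^\Pi[\vartheta^{1-\bar\gamma}]-1}{1-\bar\gamma}\leq\E\int U(t,\vartheta_t\zeta^*_t)d\nu-u(y)\leq\tau y\,\frac{\E^\Pi[\vartheta^{1-\underline\gamma}]-1}{1-\underline\gamma}.
\end{equation}

\smallskip
\emph{Step 2: the upper bound on $v_{\mathbb G}$.} Let $\zeta=\vartheta\zeta^*$ satisfy the $\mathbb G$-budget constraint with initial value $y/M_1$. By \eqref{HG}, we have $H^G_te^{-\phi t}w(t)\geq\tilde H_te^{-|G|^2/2}$. We multiply the conditional constraint by $e^{|G|^2/2-|G|}$ and take expectations. This gives
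\[
\E^\Pi\big[\vartheta e^{-|G|}\big]\leq\frac1{M_1(2\pi)^{n/2}}\int_{\R^n}e^{-|g|}dg.
\]
By H\"older's inequality and \eqref{dens},
\[
\E^\Pi\big[\vartheta^{1-\underline\gamma}\big]\leq\Big(\E^\Pi\big[\vartheta e^{-|G|}\big]\Big)^{1-\underline\gamma}\Big(\E^\Pi\big[e^{(1/\underline\gamma-1)|G|}\big]\Big)^{\underline\gamma}\lesssim M_1^{-(1-\underline\gamma)}.
\]
For a sufficiently large $M_1\lesssim1$, the left side is at most $1$. Then \eqref{sand} and Lemma \ref{budget} give the first inequality in \eqref{M1}.

\smallskip
\emph{Step 3: the lower bound on $v_{\mathbb G}$.} Choose the $\mathbb G$-adapted process
\[
\vartheta_t=k_0\exp\Big(-\frac{|\epsilon_t|^2}{2\bar\gamma}\Big),\qquad k_0=\bar\gamma^{\,n/(2(\bar\gamma-1))}.
\]
Since $\epsilon_t$ is standard normal under $\Pi_t$, we have $\E^\Pi[\vartheta^{1-\bar\gamma}]=k_0^{1-\bar\gamma}\bar\gamma^{n/2}=1$. By \eqref{sand}, the expected utility of $\vartheta\zeta^*$ is at least $u(y)$.

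It remains to bound its cost. By \eqref{dec} and $e^{\I_t}=(\det N_t)^{-1/2}$,
\begin{align*}
\E\Big[\int H^G_te^{-\phi t}w(t)\vartheta_t\zeta^*_td\nu\,\Big|\,G=g\Big]&=yk_0\,\E^\Pi\Big[e^{\I_t}\exp\Big(-\frac{|N_t^{-1/2}(g-G_t)|^2}{2\bar\gamma}\Big)\Big]\\
&=yk_0(2\pi\bar\gamma)^{n/2}\,\E^\Pi\big[\varphi(g-G_t;\bar\gamma N_t)\big].
\end{align*}
The density of $G$ under $\Pi_t$ is $\E^{\Pi_t}[\varphi(g-G_t;N_t)]$. Hence $\E^{\Pi_t}[\varphi(g-G_t;\bar\gamma N_t)]$ is the convolution of this density with $\varphi(\cdot\,;(\bar\gamma-1)N_t)$. By \eqref{dens}, it is bounded uniformly in $t$ and $g$. After increasing $M_1$ if necessary, the cost is at most $M_1y$. Lemma \ref{budget} gives the second inequality in \eqref{M1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Choose $\underline\gamma$ and $\bar\gamma$ as in Assumption \ref{ass2} with $\underline\gamma\le1-p\le\bar\gamma$, and put $r=p/(1-p)$. Solving the two static problems of Lemma \ref{budget}, we obtain
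\[
v_S(y,0)=\frac{y^p}p\big(\E[H_T^{-r}]\big)^{1-p},\qquad v_{\mathbb G}(y,0)=\frac{y^p}p\,\E\Big[\big(\E[(H_T^G)^{-r}|G]\big)^{1-p}\Big].
\]
By \eqref{dec}, $\E[(H^G_T)^{-r}|G=g]=\E[H_T^{-r}]\,\E_r[q_T(g)^{1+r}]$, where $\PP_r$ is taken at $t=T$. Under $\PP_r$, the vector $G_T$ is Gaussian, with a covariance that we denote by $\Upsilon$. Since $(1+r)(1-p)=1$, two Gaussian integrations give
\[
\frac{v_{\mathbb G}(y,0)}{v_S(y,0)}=\int_{\R^n}\Big(\E_r\big[\varphi(g-G_T;N_T)^{1+r}\big]\Big)^{1-p}dg=\det\big(\Id+(1+r)N_T^{-1}\Upsilon\big)^{p/2}.
\]
This is the stated identity, with $\Theta_T^2=\det(N_T+(1+r)\Upsilon)$. The operator $(1+r)\RR_r=(\Id-p(\Id+\Gamma))^{-1}$ has its spectrum between $1$ and $(1-p\Lambda)^{-1}$. By \eqref{under}, the matrix $(1+r)\Upsilon$ lies between $\Id-N_T$ and $(1-p\Lambda)^{-1}(\Id-N_T)$. The bounds on $\Theta_T$ follow. For $p<0$ we have $\Theta_T\leq1$, and the last assertion follows from Theorem \ref{thm1}.
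\end{proof}

\appendix
\section{Explicit Formulas for One Stock}\label{ApA}

\subsection{The Extremal Model}
In \cite{Yu}, the stock has volatility $\sigma_S$. Its drift $\mu$ is an Ornstein-Uhlenbeck process with speed $\lambda$, long-run mean $\bar\mu$, volatility $\sigma_\mu$ and correlation $\rho$ with the stock, and $\mu_0\sim\mathrm N(\eta_0,\theta_0)$. We take $\lambda>0$. With $Y=(\mu-\bar\mu)/\sigma_S$, this is \eqref{model} with
\[
A=-\lambda,\quad b=\frac{\bar\mu}{\sigma_S},\quad C=1,\quad\Sigma=\frac{\rho\sigma_\mu}{\sigma_S},\quad D=\frac{(1-\rho^2)\sigma_\mu^2}{\sigma_S^2},\quad\Omega_0=\frac{\theta_0}{\sigma_S^2}.
\]
Equation \eqref{ric} becomes $\dot K_t=\kappa^2-(\lambda+K_t)^2$, where $\kappa^2=(\lambda+\Sigma)^2+D$ as in \eqref{kappa1}. Assumption \ref{ass1} holds, with $F_\infty=-\kappa$, exactly when $\kappa>0$ and $K_0>-\kappa-\lambda$. This is the case if $|\rho|<1$, or if $\kappa>0$ and $\theta_0>0$. The model is then minimal unless $K\equiv0$.

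The models $\M^\Delta$ are parametrized by $s=\Sigma-\Delta$, with
\[
-\kappa-\lambda\leq s\leq\min\{\kappa-\lambda,K_0\}.
\]
Their parameters satisfy
\[
\rho\sigma_\mu/\sigma_S=s,\qquad\sigma_\mu^2/\sigma_S^2=\kappa^2-\lambda^2-2\lambda s,\qquad\theta_0/\sigma_S^2=K_0-s.
\]
By Theorem \ref{thm1}(2), the full information value is nondecreasing in $\sigma_\mu$ along this curve, for every criterion. The extremal model is
\[
\rho^+=-1,\qquad\sigma_\mu^+=(\kappa+\lambda)\sigma_S,\qquad\theta_0^+=(K_0+\kappa+\lambda)\sigma_S^2.
\]
It is a complete market of the type studied in \cite{Wachter}. Given $\mu_0$, its drift is a functional of the prices. So for power utility with $p<0$, the bound $v_{\mathbb G}(y,0)$ is explicit even with consumption and habit. It is the value function of \cite{Yu} for the parameters $(\sigma_\mu^+,\rho^+)$ and a known initial drift, averaged over $\mu_0\sim\mathrm N(\eta_0,\theta_0^+)$.

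\begin{remark}\label{remmin}
Let $\rho=-1$, $\sigma_\mu=2\lambda\sigma_S$, $\theta_0=2\lambda\sigma_S^2$ and $\eta_0=\bar\mu$. Then $K\equiv0$, and the stock is the same geometric Brownian motion for every $\lambda>0$. Each of these models is its own extremal model, with $\kappa=\lambda$. Without minimality, the price law therefore gives no bound on the fee.
\end{remark}

\subsection{The Steady State}
Suppose that $\kappa>0$ and $K_0=\kappa-\lambda$, so that the gain is constant. The operator $\Id+V$ then has the transfer function $(z+\kappa)/(z+\lambda)$, and
\[
L=\int_0^\infty e^{-\kappa t}d\hat W_t,\qquad\I_t=\kappa t,\qquad\Lambda=\max\{1,\kappa^2/\lambda^2\}.
\]
For $\kappa\geq\lambda$, the threshold $1-1/\Lambda$ is the critical risk aversion of \cite{CHN}. At the endpoint $s=\kappa-\lambda$ we have $\Omega_t\equiv0$, so that $\mathbb F=\mathbb F^S$.

For power utility of terminal wealth, the fee along the whole curve can be read from known formulas, as in \cite{Brendle}. This gives an independent check of Theorem \ref{thm2}. Let $p<0$, and put
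\[
r=\frac p{1-p},\qquad\varsigma^2=\kappa^2-\lambda^2-2\lambda s,\qquad\omega=\varsigma^2+rs^2,\qquad\xi=\sqrt{(1+r)\lambda^2-r\kappa^2}.
\]
By \cite{KO}, with the verification in \cite{CHN}, we have
\[
v_{\mathbb F}(y,0)=\frac{y^p}p\,\E\exp\Big(a_2(T)\frac{\mu_0^2}{\sigma_S^2}+a_1(T)\frac{\mu_0}{\sigma_S}+a_0(T)\Big),
\]
where the functions $a_i$ vanish at zero and solve
\begin{gather*}
a_2'=2\omega a_2^2-2(\lambda-rs)a_2+\tfrac r2,\qquad a_1'=(2\omega a_2-\lambda+rs)a_1+2\lambda ba_2,\\
a_0'=\varsigma^2a_2+\tfrac12\omega a_1^2+\lambda ba_1.
\end{gather*}
Since $(\lambda-rs)^2-r\omega=\xi^2$, the limits as $T\to\infty$ are
\[
a_2(\infty)=\frac r{2(\xi+\lambda-rs)}<0,\qquad a_1(\infty)=\frac{2\lambda b\,a_2(\infty)}\xi,\qquad a_0'(\infty)=\varsigma^2a_2(\infty)+\frac{r\lambda^2b^2}{2\xi^2}.
\]
Subtracting the value of $a_0'(\infty)$ at $s=\kappa-\lambda$ and dividing by $p$, we find the long-run fee
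\[
\lim_{T\to\infty}\frac1{pT}\log\frac{v_{\mathbb F}(y,0)}{v_S(y,0)}=\frac{\kappa-\lambda-s}2\cdot\frac{\xi+\lambda+r(\kappa+\lambda)}{\xi+\lambda-rs}.
\]
As $s$ varies, this fee fills the interval $[0,\kappa]$. At every interior point of the curve it tends to zero as $p\to-\infty$. At $s=-\kappa-\lambda$ it equals $\kappa$ for every $p<0$.

For example, take $\lambda=0.21$, $\sigma_\mu/\sigma_S=0.17$ and $\rho=-15/17$ in annual units, so that $\kappa=0.10$. With relative risk aversion $4$, the long-run fee is about $1\%$ a year. The same prices arise from $\rho=-1$ and $\sigma_\mu/\sigma_S=0.11$, where observing the drift is worthless. They also arise from $\rho=-1$ and $\sigma_\mu/\sigma_S=0.31$, where the long-run fee is $10\%$ a year.

\end{document}
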